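\documentclass[letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\nreq}{n_{\mathit{req}}}
\newcommand{\LTSP}{\textsc{LTSP}}
\newcommand{\LRSP}{\textsc{LRSP}}
\newcommand{\RDP}{\textsc{RangeDP}}
\newcommand{\splt}{\mathit{split}}
\newcommand{\base}{\mathit{base}}
\newcommand{\cR}{\mathcal{R}}

\title{Exact Linear Tape Scheduling with Overlapping Requests,\\
and a Faster Algorithm for Disjoint Files}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a magnetic tape, the waiting time of users depends mostly on the route taken
by the reading head. Honor\'e, Simon and Suter showed that the average service
time of $n$ requests on $\nreq$ files of a linear tape, with U-turn penalties,
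can be minimized in time $O(\nreq^3 n)$. Their algorithm relies on the files
being disjoint and read in the same direction.

We remove both assumptions. A request is now any pair made of a source and a
target. All requests are available at time zero, and the single head can work on
any number of them at once. With $p$ distinct endpoints, we compute an optimal
schedule in time $O(p^3n)$ if no request straddles the starting point, and in
time $O(p^4n)$ in general. In particular, single-vehicle minimum-latency
Dial-a-Ride on a line, with unlimited capacity and no time windows, is solvable
in polynomial time. We also lower the bound for the original problem to
$O(\nreq^{2.998}n)$ expected time, by a reduction to the recent subcubic
$(\min,+)$ matrix product. Finally, when request multiplicities are written in
binary, we give a fully polynomial approximation scheme, and an exact polynomial
algorithm for polynomially bounded integer positions.
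\end{abstract}

\section{Introduction}

Large archives are kept on magnetic tapes, which are cheap but slow to access.
When several reads are waiting on one tape, the drive has to decide which are
worth turning around for and which should be left for a later pass. The Linear
Tape Scheduling Problem (\LTSP) models this decision. The tape is a line divided
into disjoint files, each to be read from left to right. The head starts at the
right end, and the sum of the service times must be minimized. The main theorem
of Honor\'e, Simon and Suter~\cite{HSS} states that \LTSP, with a penalty for
each U-turn, can be solved in time $O(\nreq^3n)$ for $n$ requests on $\nreq$
distinct files.

Disjointness is a real restriction. Users may ask for overlapping byte ranges.
Files are also often packed into aggregates that must be read from their
beginning, so that requests into one aggregate are nested ranges. In the
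experiments of~\cite{HSS}, each of these is replaced by a request for the whole
aggregate. Once ranges overlap, optimal schedules lose the laminar structure on
which the known exact algorithms are built.

In this paper, a request is an arbitrary pair of points, served when the head
visits the second after the first. Requests may overlap, be nested, and point in
either direction, and the head may start anywhere. As in \LTSP, there is one head
and there are no release times or deadlines. Let $p$ be the number of distinct
points among the endpoints and the start. Let $\chi\le p$ be the number of
distinct endpoints of the requests that have the start strictly inside their
range. We prove three results.
\begin{itemize}
\item The general problem can be solved exactly in time $O((1+\chi)p^3n)$
(Theorem~\ref{thm:main}). In \LTSP\ we have $\chi=0$ and $p\le2\nreq+1$. The
bound of~\cite{HSS} therefore extends, with no loss, to overlapping requests in
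both directions.
\item If no range strictly contains another one of the same direction, the
expected time drops to $O((1+\chi)p^{2.998}n)$ (Theorem~\ref{thm:fast}). For
\LTSP, this is $O(\nreq^{2.998}n)$. The numerical exponent comes from the
$(\min,+)$ product of Alman and Vassilevska Williams~\cite{AV}, which we use as a
black box.
\item If multiplicities are written in binary, the general problem has a fully
polynomial approximation scheme. It can also be solved exactly in polynomial time
when positions are polynomially bounded integers (Theorem~\ref{thm:compact}).
This answers the question of~\cite{HSS} on compact inputs in the special case of
equal file sizes.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model}
defines the problem. Section~\ref{sec:algo} presents the algorithm, its proof and
its variants.

\section{Related work}
\label{sec:related}

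Cardonha and Villa Real~\cite{CV16,CV18} introduced \LTSP\ without U-turn
penalties, described schedules by detours, and gave a $3$-approximation. The two
works closest to ours solve it exactly. One is~\cite{HSS}. The other, by
Cardonha, Cire and Villa Real~\cite{CCV}, independently gives a quartic algorithm
for one request per file, and an approximation scheme for weighted files. Both
use tables indexed by an interval and a number of waiting requests, an idea that
we keep. We know of no faster exact algorithm.

When each source equals its target, our problem is the Traveling Repairperson
Problem on a line. Afrati et al.~\cite{Afrati} solve it by a dynamic program over
the interval visited so far. The outer level of our algorithm follows their
scheme.

With distinct sources and targets, we obtain a Dial-a-Ride problem. De Paepe et
al.~\cite{dePaepe} classify many such problems. They show in particular that
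minimizing the sum of completion times on a line is NP-hard for one vehicle of
capacity one. Our problem is the version with unlimited capacity, for which we
are not aware of an earlier polynomial algorithm.

We also rely on several general techniques. Splitting a sequence at its maximum
is the Cartesian tree decomposition~\cite{Vuillemin}. Searching in Monge matrices
is due to Aggarwal et al.~\cite{SMAWK}, and has been combined with concavity to
accelerate knapsack-type programs, see for instance~\cite{AT}. Evaluating an
interval recurrence by matrix products is Valiant's method~\cite{Valiant}, which
we use in the form given by Okhotin~\cite{Okhotin}. Our approximation scheme uses
the usual geometric rounding of states~\cite{Woeginger}.

\section{Model and Problem Descriptions}
\label{sec:model}

The head starts at position $0$ of the real line. The input is a penalty $U\ge0$
and a list of $n\ge1$ requests, in which repetitions are allowed. Request $j$ has
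a \emph{source} $u_j$ and a \emph{target} $v_j$. Its \emph{range} is
$[\ell_j,r_j]$, where $\ell_j=\min(u_j,v_j)$ and $r_j=\max(u_j,v_j)$. It is
\emph{forward} if $u_j<v_j$ and \emph{backward} if $u_j>v_j$; we also allow
$u_j=v_j$. It is \emph{straddling} if $\ell_j<0<r_j$. Let $E$ consist of $0$ and
all sources and targets, and let $p=|E|\le2n+1$. Let $\chi$ be the number of
distinct endpoints of straddling requests.

A \emph{schedule} is a finite sequence $q_0=0,q_1,q_2,\dots$ whose successive
differences are nonzero and alternate in sign. On \emph{leg} $i$, the head moves
from $q_{i-1}$ to $q_i$ at unit speed. It stays still for time $U$ between two
legs. Request $j$ is \emph{served} at the first time when the head is at $v_j$
and $u_j$ has been visited. The \emph{Linear Range Scheduling Problem} (\LRSP)
asks for a schedule that serves all requests and minimizes the sum of their
service times.

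For $U=0$, this is exactly minimum-latency Dial-a-Ride on a line with one
uncapacitated vehicle. On a tape, one may insist that each range be read in one
uninterrupted pass. Corollary~\ref{cor:tape} shows that this makes no difference
when all requests are forward.

As in~\cite{HSS}, running times count arithmetic operations and comparisons at
unit cost.

\section{Algorithm}
\label{sec:algo}

This section presents \RDP, which solves \LRSP\ in time $O((1+\chi)p^3n)$. We
first cut schedules into phases and explain why the existing algorithms cannot
optimize a phase. We then describe \RDP, prove it correct, and derive its
variants.

\subsection{Preliminaries}

Let $L\le0\le R$ be points of $E$. The head is at the \emph{checkpoint}
$(L,R,\leftarrow)$ if the visited interval is $[L,R]$, the served requests are
exactly those with range in $[L,R]$, and the head is at $L$ and can move left
without penalty. The checkpoint $(L,R,\rightarrow)$ is defined symmetrically,
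with the head at $R$. At time $0$, the head is at both $(0,0,\leftarrow)$ and
$(0,0,\rightarrow)$.

Fix $R$, and let $a<b\le0$ be points of $E$. A \emph{plan for $(a,b)$} is a
possibly empty list of pairs $(c_1,d_1),\dots,(c_t,d_t)$ of points of $E$, called
\emph{detours}, such that
\[
b>c_1>\dots>c_t>a \qquad\text{and}\qquad c_i<d_i\le R\quad\text{for all } i.
\]
We call $d_i$ the \emph{reach} of the detour. Reaches may come in any order and
may exceed $b$.

A \emph{left phase} from $(L,R,\leftarrow)$ is given by a point $a<L$ of $E$ and
a plan for $(a,L)$. The head goes successively to $c_1,d_1,\dots,c_t,d_t,a,R$.
When it is at $a$, it has visited all of $[a,R]$, and it then sweeps this
interval. The phase thus ends at the checkpoint $(a,R,\rightarrow)$. A
\emph{right phase} is the mirror image of a left phase. Any sequence of
alternating phases that begins at time $0$ is a schedule, and we show in
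Lemma~\ref{lem:phases} that some optimal schedule has this form.

\subsection{Existing algorithms}

An instance of \LTSP\ needs a single left phase. The algorithm of~\cite{HSS}
optimizes it using the fact that any two detours can be assumed nested or
disjoint. The rightmost file of a subproblem is then either postponed or is the
end of a detour, which separates the subproblem into two disjoint parts of the
tape.

This fails for overlapping ranges. Take $z^2$ requests from $-3$ to $-1$, $z$
requests from $-4$ to $-2$, and one request from $-10$ to $-9$. For large $z$,
the three groups must be served in this order, each as soon as possible. The
optimal schedule is $0,-3,-1,-4,-2,-10,-9$, and its two detours cross.

We instead split a plan at its detour of largest reach. A request that extends
beyond this reach cannot be served by any detour of the plan, so the two sides
interact only through the \emph{number} of such requests. The price is that both
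ends of the detour must be chosen. We will see that a Monge property removes the
cost of the additional choice.

\subsection{Algorithm}

We describe left phases only. Right phases are handled by reflecting the
instance. Fix $R\ge0$ in $E$, and define, for points $a,b,c\le0$ and $d$ of $E$,
\begin{align*}
\cR&=\{j:\ell_j<0,\ r_j\le R\}, &
\sigma_R&=|\{j:r_j>R\}|,\\
N(c)&=|\{j\in\cR:\ell_j<c\}|, &
F[a,b)&=\{j\in\cR \text{ forward}: a\le u_j<b\},\\
y(c,b,d)&=|\{j\in F[c,b):v_j>d\}|, &
G[a,b)&=\{j\in\cR \text{ not forward}: a\le v_j<b\}.
\end{align*}

\paragraph{The table.}
Let $\pi$ be a plan for $(a,b)$. The \emph{label} $\gamma(j)$ of a request
$j\in F[a,b)$ is the largest $c_i$ such that $c_i\le u_j$ and $v_j\le d_i$. If no
detour qualifies, then $\gamma(j)=a$. The label is the start of the pass that
serves $j$. Let
\[
w_i=|\{j\in F[a,b):\gamma(j)<c_i\le u_j\}|
\]
be the number of these requests that are started but still unserved after detour
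$i$. For real $s\ge0$, define
\begin{equation}
\label{eq:phi}
\Phi_{a,b}(\pi,s)=\sum_{j\in F[a,b)}\bigl(u_j-\gamma(j)\bigr)
+\sum_{i=1}^t(d_i-c_i+U)\bigl(s+N(c_i)+w_i\bigr).
\end{equation}
The parameter $s$ counts further requests that wait during the whole plan. The
table is
\[
T_R[a,b,s]=\min_{\pi}\Phi_{a,b}(\pi,s),
\]
where $\pi$ ranges over the plans for $(a,b)$. We omit the subscript when $R$ is
fixed.

\RDP\ computes the cells with integer $0\le s\le n-N(b)$, in order of increasing
$b-a$. Writing $y=y(c,b,d)$, it uses the recurrence
\begin{align}
\splt_{c,d}(a,b,s)&:=T[c,b,s]+(d-c+U)\bigl(s+N(c)+y\bigr)+(c-a)\,y+T[a,c,s+y],
\notag\\
T[a,b,s]&=\min\Bigl\{\ \sum_{j\in F[a,b)}(u_j-a)\ ,\
\min_{a<c<b}\ \min_{c<d\le R}\ \splt_{c,d}(a,b,s)\Bigr\},
\label{eq:rec}
\end{align}
where $c$ and $d$ range over $E$. For each triple $(a,c,b)$, the minimum over $d$
is computed for all $s$ at once by the matrix searching algorithm
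of~\cite{SMAWK}.

Let $\hat R=\max(\{0\}\cup\{r_j:j\in\cR\})$. We will see that $T_R=T_{\hat R}$,
so only one table is computed for each value of $\hat R$.

\paragraph{The checkpoint graph.}
The vertices of this graph are the checkpoints. For each $a<L$ in $E$, there is
an arc from $(L,R,\leftarrow)$ to $(a,R,\rightarrow)$ of weight
$\base(a,L,R)+2\,T_R[a,L,\sigma_R]$, where
\begin{align*}
\base(a,L,R)={}&(L+R-2a+U)\bigl(\sigma_R+N(a)\bigr)\\
&+\sum_{j\in G[a,L)}(L-v_j)+\sum_{j\in F[a,L)}(L+v_j-2u_j+U).
\end{align*}
Arcs for right phases are symmetric. \RDP\ finds a shortest path from one of the
two initial checkpoints to a checkpoint with interval $[\min E,\max E]$. It
returns the corresponding phases, each with an optimal plan, and prefers the
empty plan in case of a tie.

\subsection{Proof of the algorithm}

We begin with the structure of optimal schedules.

\begin{lemma}
\label{lem:phases}
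Some optimal schedule is a sequence of alternating phases.
\end{lemma}

\begin{proof}
Take any schedule that serves all requests. We turn it into a sequence of phases
without delaying any request. Each phase enlarges the visited interval, so there
are finitely many such sequences and the lemma follows.

\emph{Turning points.} List the points $e_0=0,e_1,\dots$ of $E$ met by the head,
ignoring immediate repetitions, and let $t_i$ be the arrival time at $e_i$.
Request $j$ is served at time $t_i$ for the first $i$ with $e_i=v_j$ and
$u_j\in\{e_0,\dots,e_i\}$. We have $t_{i+1}-t_i\ge|e_{i+1}-e_i|$. If
$e_{i+1}=e_{i-1}$, then the head arrives at $e_i$ and $e_{i+1}$ in opposite
directions, and this bound increases by $U$. Moving straight from each $e_i$ to
the next therefore delays no request, and puts all points $q_i$ in $E$.

\emph{Records.} Among the schedules with all $q_i$ in $E$ that delay no request,
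take one with the fewest legs. For $i\ge1$, call $q_i$ a \emph{record} if it was
not visited before leg $i$. Thus $q_1$ is a record. We claim that no two
consecutive points $q_i,q_{i+1}$ are both non-records.

Otherwise, take the first such pair. Then $q_{i-1}$ is a record, say the leftmost
point visited so far, and $q_{i-1}\le q_{i+1}<q_i$. Let $I=[q_{i-1},q_i]$. Leg
$i$ sweeps $I$ and visits no new point. Hence, after this leg, every request with
a visited source and a target in $I$ is served. As long as the head then stays in
$I$, it serves nothing and visits nothing new. If it never leaves $I$, we stop
the schedule at $q_i$. Otherwise, let $g\ge i+2$ be the first later index with
$q_g\notin I$. If $q_g>q_i$, we delete $q_i,\dots,q_{g-1}$. If $q_g<q_{i-1}$, we
delete $q_{i+1},\dots,q_{g-1}$. In each case we obtain fewer legs and delay no
request, a contradiction.

\emph{Phases.} Suppose that the head is at a checkpoint $(L,R,\leftarrow)$, on a
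leg ending at $q_i<L$. Up to symmetry, this holds at time $0$ unless the schedule
has no leg. If $q_{i+2}$ exists and $q_{i+1}\le R$, then $q_{i+1}$ is not a
record. So $q_{i+2}$ is one, and $q_{i+2}<q_i$. We then declare $(q_i,q_{i+1})$ a
detour and repeat with $i+2$ in place of $i$.

When this stops, let $a=q_i$. If $q_{i+1}$ exists and exceeds $R$, the head
completes a left phase on a leg ending beyond $R$, and we continue symmetrically.
Otherwise, the schedule ends at $q_i$ or $q_{i+1}$, and we extend it to $R$ to
complete the phase.
\end{proof}

The \emph{cost} of a phase is the total time that requests spend unserved during
it. The cost of a sequence of phases serving all requests is the sum of these
costs.

\begin{lemma}
\label{lem:cost}
The left phase from $(L,R,\leftarrow)$ to $(a,R,\rightarrow)$ with plan $\pi$ has
cost $\base(a,L,R)+2\,\Phi_{a,L}(\pi,\sigma_R)$.
\end{lemma}

\begin{proof}
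Let $\lambda_i=d_i-c_i+U$, and measure time from the beginning of the phase.
Detour $i$ interrupts the leftward movement for time $2\lambda_i$. So the head
first reaches a point $x\in[a,L)$ at time $L-x+2\sum_{c_i>x}\lambda_i$. The
initially unserved requests are of three types.
\begin{itemize}
\item The $\sigma_R+N(a)$ requests whose range is not contained in $[a,R]$ wait
for the whole phase, which lasts $L+R-2a+U+2\sum_i\lambda_i$.
\item A request $j\in G[a,L)$ has its source in $[v_j,R]$. It is served on the
first visit of $v_j$, at time $L-v_j+2\sum_{c_i>v_j}\lambda_i$.
\item A request $j\in F[a,L)$ is served by the first rightward leg that follows
the first visit of $u_j$ and reaches $v_j$. This leg starts at $\gamma(j)$. The
service time is therefore
\[
(L+v_j-2u_j+U)+2\bigl(u_j-\gamma(j)\bigr)+2\sum_{c_i>\gamma(j)}\lambda_i .
\]
\end{itemize}
In the total, the coefficient of $2\lambda_i$ is
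\[
\sigma_R+N(a)+|G[a,c_i)|+|F[a,c_i)|+w_i=\sigma_R+N(c_i)+w_i .
\]
The other terms add up to $\base(a,L,R)$ plus twice the first sum
in~\eqref{eq:phi}.
\end{proof}

The next lemma takes the place of laminarity. Note that the recurrence does not
force the reaches in the two subproblems to be at most $d$. The proof shows that
this constraint can be dropped, which saves one index in the table.

\begin{lemma}
\label{lem:rec}
Recurrence~\eqref{eq:rec} holds for every real $s\ge0$.
\end{lemma}

\begin{proof}
Let $a<c<b$, $c<d\le R$ and $y=y(c,b,d)$. Let $\pi'$ be a plan for $(c,b)$ and
$\pi''$ a plan for $(a,c)$. The concatenation $\pi$ of $\pi'$, $(c,d)$ and
$\pi''$ is a plan for $(a,b)$. We claim that
\begin{equation}
\label{eq:glue}
\Phi_{a,b}(\pi,s)\le\Phi_{c,b}(\pi',s)+(d-c+U)\bigl(s+N(c)+y\bigr)+(c-a)y
+\Phi_{a,c}(\pi'',s+y),
\end{equation}
with equality if $d$ is the largest reach in $\pi$.

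Let $\gamma,\gamma',\gamma''$ be the labels in $\pi,\pi',\pi''$. Let
$Y=\{j\in F[c,b):v_j>d\}$ and $Y'=\{j\in Y:\gamma'(j)=c\}$, so that
$|Y'|\le|Y|=y$. By the definition of labels:
\begin{itemize}
\item if $j\in F[a,c)$, then $\gamma(j)=\gamma''(j)$;
\item if $j\in F[c,b)\setminus Y'$, then $\gamma(j)=\gamma'(j)\ge c$;
\item if $j\in Y'$, then $a\le\gamma(j)<c=\gamma'(j)$.
\end{itemize}
Hence the first sum of~\eqref{eq:phi} for $\pi$ exceeds the total of those for
$\pi'$ and $\pi''$ by at most $(c-a)|Y'|$. A detour of $\pi'$ has the same count
$w_i$ in $\pi$ as in $\pi'$. The detour $(c,d)$ has count $|Y'|$. The count of a
detour of $\pi''$ is larger in $\pi$ than in $\pi''$ by at most $|Y'|$. This
proves~\eqref{eq:glue}.

If $d$ is the largest reach, no detour reaches the target of a request of $Y$.
Then $Y'=Y$ and $\gamma(j)=a$ for all $j\in Y$, so all the estimates above are
equalities.

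The first term of~\eqref{eq:rec} is the value of the empty plan.
Applying~\eqref{eq:glue} to optimal plans $\pi'$ and $\pi''$ gives
$T[a,b,s]\le\splt_{c,d}(a,b,s)$ for all $c$ and $d$. Conversely, if an optimal
plan for $(a,b)$ is not empty, cut it at a detour $(c,d)$ of largest reach. The
equality case gives $T[a,b,s]\ge\splt_{c,d}(a,b,s)$.
\end{proof}

A direct evaluation of~\eqref{eq:rec} takes time $O(p^4n)$ per table. To save a
factor $p$, we show that the best reach can only decrease when more requests are
waiting. A matrix $M$ is \emph{Monge} if
$M_{i,j}+M_{i',j'}\le M_{i,j'}+M_{i',j}$ whenever $i<i'$ and $j<j'$. If an entry
can be evaluated in constant time, all row minima of an $\alpha\times\beta$ Monge
matrix can be found in time $O(\alpha+\beta)$~\cite{SMAWK}.

\begin{lemma}
\label{lem:monge}
Fix $a<c<b$. The matrix $M(s,d)=\splt_{c,d}(a,b,s)$, with rows sorted by
increasing $s$ and columns by decreasing $d$, is Monge.
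\end{lemma}

\begin{proof}
We must show that, for $s<s'$, the difference $M(s',d)-M(s,d)$ is nondecreasing
in $d$. With $y=y(c,b,d)$, this difference equals
\[
\bigl(T[c,b,s']-T[c,b,s]\bigr)+(d-c+U)(s'-s)
+\bigl(T[a,c,s'+y]-T[a,c,s+y]\bigr).
\]
The first term does not depend on $d$, and the second increases with $d$. The
function $T[a,c,\cdot]$ is a minimum of affine functions, so it is concave. The
third term is therefore nonincreasing in $y$. Since $y$ is nonincreasing in $d$,
this term is nondecreasing in $d$.
\end{proof}

\begin{theorem}
\label{thm:main}
\RDP\ solves \LRSP\ exactly in time $O((1+\chi)\,p^3n)$. This is $O(p^3n)$ if no
request is straddling, and $O(p^4n)$ in all cases.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cost}, the weight of an arc is the least cost of a phase
between its two checkpoints. Every path considered by the algorithm gives a
schedule that serves all requests and whose cost is the weight of the path. By
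Lemma~\ref{lem:phases}, a shortest one is optimal.

Consider the computation of one table. The recurrence is correct by
Lemma~\ref{lem:rec}. It uses only computed cells: as $y(c,b,d)\le N(b)-N(c)$, the
inequality $s\le n-N(b)$ implies $s+y\le n-N(c)$. The cells needed for the arcs
are computed too, because $\sigma_R+N(L)\le n$.

Once the endpoints are ranked, in time $O(n\log(2p))$, prefix sums built in time
$O(n+p^2)$ give $N$ and $y$ in constant time. The values of all empty plans take
time $O(p^2n)$. For a triple $a<c<b$, the matrix of Lemma~\ref{lem:monge} has at
most $n+1$ rows and $p$ columns, and each entry is obtained in constant time from
cells of shorter intervals. Its row minima take time $O(n+p)=O(n)$. A table thus
takes time $O(p^3n)$, and stored minimizers give the optimal plans.

We now count the tables. The points $R$ and $\hat R\le R$ define the same set
$\cR$. Lowering a reach $d_i>\hat R$ to $\hat R$ leaves a valid detour, since
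$c_i<0\le\hat R$. It changes no label and does not increase~\eqref{eq:phi}. Hence
$T_R=T_{\hat R}$. Moreover, $\hat R$ is either $0$ or the right end of a
straddling request. So at most $1+\chi$ tables are needed for left phases, and
likewise for right phases.

Finally, the checkpoint graph is acyclic and has $O(p^3)$ arcs. For fixed $L$ and
$R$, one scan of the requests by decreasing $\ell_j$ gives $\base(a,L,R)$ for all
$a$. Given the tables, building the graph and finding a shortest path take time
$O(p^2n+p^3)=O(p^2n)$.
\end{proof}

\begin{corollary}
\label{cor:tape}
If all requests are forward, the schedule of \RDP\ is also optimal when each range
must be traversed from left to right within one leg. In particular, $n$ read
requests on $k$ distinct, arbitrarily overlapping ranges, with the head starting
at the right end of the tape, can be scheduled optimally in time $O(k^3n)$.
\end{corollary}

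\begin{proof}
The stricter rule never makes a service earlier, so it suffices to show that it
changes nothing for the returned schedule. Without backward requests, the empty
plan has value $0$ in every right phase and is selected. So every rightward leg
starts at the leftmost point visited so far. A forward request is served on a
rightward leg after its source has been visited, and this leg therefore covers
its range. For the last statement, we have $\chi=0$ and $p\le2k+1$.
\end{proof}

The case of disjoint ranges is the theorem of~\cite{HSS}.

\subsection{Faster variants}

\subsubsection{Instances without nested ranges}

Call an instance \emph{proper} if no range of a forward request strictly contains
the range of another forward request, and likewise for backward requests. Ranges
may still overlap or be equal. Every instance of \LTSP\ is proper. We show that
the choice of the reach then disappears, so that the recurrence becomes a
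sequence of matrix products.

Fix $R$ and $b$. Let $e$ be the predecessor of $b$ in $E$, and let
$x_b=|F[e,b)|$. In a proper instance, if $x_b>0$, these requests have a common
target $D_b$, and no request of $F[a,b)$ has a larger target. Set $D_b=0$ if
$x_b=0$, and define
\[
Z_s[c,b]=T[c,b,s]+(D_b-c+U)\bigl(s+N(c)\bigr).
\]

\begin{lemma}
\label{lem:proper}
In a proper instance, $T[e,b,s]=0$ and, for $a<e$,
\begin{equation}
\label{eq:proper}
T[a,b,s]=\min\Bigl\{T[a,e,s+x_b]+(e-a)x_b\ ,\
\min_{a<c<b}\bigl(T[a,c,s]+Z_s[c,b]\bigr)\Bigr\},
\end{equation}
where the second term is omitted if $x_b=0$.
\end{lemma}

\begin{proof}
The only plan for $(e,b)$ is empty and has value $0$. Now let $a<e$. A plan $\pi$
for $(a,e)$ is also a plan for $(a,b)$. Each request of $F[e,b)$ adds at most
$e-a$ to the first sum of~\eqref{eq:phi}, and at most $1$ to each $w_i$. Thus
\begin{equation}
\label{eq:skip}
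\Phi_{a,b}(\pi,s)\le\Phi_{a,e}(\pi,s+x_b)+(e-a)x_b,
\end{equation}
with equality if all these requests have label $a$. If $x_b>0$, then
$y(c,b,D_b)=0$, so $T[a,c,s]+Z_s[c,b]=\splt_{c,D_b}(a,b,s)$. Both terms
of~\eqref{eq:proper} are therefore at least $T[a,b,s]$.

Conversely, take an optimal plan for $(a,b)$ with the fewest detours. Each $c_i$
is the label of some request, as otherwise detour $i$ could be deleted. If all
requests of $F[e,b)$ have label $a$, then no detour starts at $e$, and the
equality case of~\eqref{eq:skip} shows that $T[a,b,s]$ is at least the first term.

Otherwise, $x_b>0$ and some reach is at least $D_b$. Lower all larger reaches to
$D_b$. This changes no label and does not increase the value. The largest reach
is now $D_b$, and the equality case of~\eqref{eq:glue} shows that $T[a,b,s]$ is at
least the second term.
\end{proof}

The $(\min,+)$ product of matrices $X$ and $Z$ has entries
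$\min_h(X_{i,h}+Z_{h,j})$. Alman and Vassilevska Williams~\cite[Theorem~2]{AV}
give a Las Vegas algorithm that computes it for real $z\times z$ matrices in
expected time $O(z^{2.998})$, using only additions, subtractions and comparisons
on reals.

\begin{theorem}
\label{thm:fast}
Let $\theta>2$, and suppose that the $(\min,+)$ product of real $z\times z$
matrices can be computed in (expected) time $O(z^\theta)$. Then proper instances
of \LRSP\ can be solved exactly in (expected) time $O((1+\chi)\,p^\theta n)$. In
particular, \LTSP\ with U-turn penalties has a Las Vegas algorithm with expected
time $O(\nreq^{2.998}\,n)$.
\end{theorem}

\begin{proof}
We compute each table in layers $s=n,n-1,\dots,0$. Layer $s$ concerns the points
$b\le0$ with $N(b)\le n-s$. They form a prefix of $E$, which we number from left
to right. We pad it on the right to a power of two, and give value $0$ in $T$ and
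$Z_s$ to any cell with a dummy index. True cells depend only on their
subintervals, so they are unaffected. It remains to compute a layer in time
$O(p^\theta)$, which we do by Valiant's method~\cite{Valiant,Okhotin}.

We keep values $Q[a,b]$, initially $+\infty$. For index intervals $I<H<J$ of
equal size, $\mathrm{Update}(I,H,J)$ uses one product to set
\[
Q[a,b]\leftarrow\min\Bigl\{Q[a,b],\ \min_{c\in H}\bigl(T[a,c,s]+Z_s[c,b]\bigr)\Bigr\}
\qquad\text{for all }(a,b)\in I\times J.
\]
For $I<J$ of equal size, $\mathrm{Fill}(I,J)$ computes $T$ and $Z_s$ on
$I\times J$. It requires that the cells with both indices in $I$, or both in $J$,
are known, and that $Q$ on $I\times J$ accounts for every $c$ strictly between
$I$ and $J$.

If $I=\{a\}$ and $J=\{b\}$, then $Q[a,b]$ is the inner minimum
of~\eqref{eq:proper}. When $a<e$, the cell $T[a,e,s+x_b]$ is also known: either
it is in an earlier layer, or $x_b=0$ and it was already used in $Q[a,b]$ for
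$c=e$. So Lemma~\ref{lem:proper} gives the cell in constant time. Otherwise, we
cut the intervals into halves $I_1<I_2$ and $J_1<J_2$ and run:
\begin{enumerate}
\item $\mathrm{Fill}(I_2,J_1)$;
\item $\mathrm{Update}(I_1,I_2,J_1)$, then $\mathrm{Fill}(I_1,J_1)$;
\item $\mathrm{Update}(I_2,J_1,J_2)$, then $\mathrm{Fill}(I_2,J_2)$;
\item $\mathrm{Update}(I_1,I_2,J_2)$ and $\mathrm{Update}(I_1,J_1,J_2)$, then
$\mathrm{Fill}(I_1,J_2)$.
\end{enumerate}
Each update reads only known cells, and the updates of each step supply exactly
the indices $c$ that its call to $\mathrm{Fill}$ is missing. On intervals of size
$z$, the time satisfies $\tau(z)=4\tau(z/2)+O(z^\theta)$, so
$\tau(z)=O(z^\theta)$. A layer is obtained by solving its two halves recursively
and calling $\mathrm{Fill}$ on them, in time $O(p^\theta)$.

As in Theorem~\ref{thm:main}, there are $O(1+\chi)$ tables, and the checkpoint
graph takes time $O(p^2n)$. The plans along a shortest path are recovered by
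evaluating~\eqref{eq:proper} directly in $O(p)$ cells, each in time $O(p)$. For
\LTSP, we have $\chi=0$ and $p\le2\nreq+1$. The schedule is then a single left
phase, which reads every file within one leg.
\end{proof}

The reduction is deterministic. With the deterministic subcubic product of Chan
et al.~\cite{CIMY}, it solves \LTSP\ in deterministic time $O(\nreq^{3-\eta}n)$
for some $\eta>0$.

\subsubsection{Multiplicities written in binary}

Suppose now that the input lists each distinct request once, with its
multiplicity in binary, and that all data are rational. There are at most $p^2$
distinct requests, but $n$ may be exponentially large. All counts and sums above
are taken with multiplicity.

\begin{theorem}
\label{thm:compact}
With multiplicities written in binary, the following hold.
\begin{enumerate}
\item[(a)] If all positions are integers in $[-m,m]$, where $m\ge1$, then \LRSP\
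can be solved exactly with $O((1+\chi)p^6m)$ operations on numbers of polynomial
size, for any $n$ and $U$.
\item[(b)] For arbitrary positions and $0<\varepsilon\le1$, a
$(1+\varepsilon)$-approximate schedule can be found in time polynomial in the
input size and $1/\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The slope of $\Phi_{a,b}(\pi,\cdot)$ is $tU+\sum_i(d_i-c_i)$. Here $t\le p$,
and the sum is an integer between $0$ and $2pm$. So there are only $K=O(p^2m)$
possible slopes. We store each concave function $T[a,b,\cdot]$ on $[0,\infty)$ as
the sorted list of its at most $K$ affine pieces. Each piece is some
$\Phi_{a,b}(\pi,\cdot)$, so its coefficients have polynomial size.

By Lemma~\ref{lem:rec}, we may apply~\eqref{eq:rec} to whole functions. A shift,
a sum or a minimum of two such functions takes time linear in the number of
pieces. Every slope of $\splt_{c,d}(a,b,\cdot)$ is the slope of a concatenated
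plan, so these functions and their partial minima also have at most $K$ pieces. A
table thus takes $O(p^4K)$ operations. This dominates the computation of all
counts, the shortest path, and the recovery of plans from~\eqref{eq:rec}.

(b) Let $\delta=1/\lceil2p/\varepsilon\rceil$. Let $S$ consist of $0$, $n$, and
the integers $\lfloor(1+\delta)^i\rfloor\le n$, so that
$|S|=O(\delta^{-1}\log(2n))$. For an integer $s\ge0$, let $\rho(s)$ be the least
element of $S$ that is at least $\min(s,n)$. Then $\rho(s)\le(1+\delta)s$. Define
$\tilde T[a,b,s]$ for $s\in S$ by~\eqref{eq:rec}, replacing the two recursive
cells by $\tilde T[c,b,s]$ and $\tilde T[a,c,\rho(s+y)]$. Direct evaluation takes
polynomial time.

Each $\Phi_{a,b}(\pi,\cdot)$ has nonnegative coefficients, so
$T[a,b,\rho(s)]\le(1+\delta)T[a,b,s]$. By induction on the number $h\le p-2$ of
points of $E$ strictly between $a$ and $b$, this gives
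\[
\tilde T[a,b,s]\le(1+\delta)^hT[a,b,s].
\]
Next, the plan $\pi$ traced back from $\tilde T[a,b,s]$ satisfies
\[
\Phi_{a,b}(\pi,s_0)\le\tilde T[a,b,s]\qquad\text{whenever }0\le s_0\le\min(s,n-N(b)).
\]
This follows by induction from~\eqref{eq:glue}, because
$s_0+y\le\min(\rho(s+y),n-N(c))$.

We use $\tilde T_R[a,L,\rho(\sigma_R)]$ in the arc weights. By the first
inequality, each weight is at most $(1+\delta)^p\le e^{\varepsilon/2}\le
1+\varepsilon$ times its exact value. By the second and Lemma~\ref{lem:cost}, each
weight bounds the cost of the traced phase from above. A shortest path thus gives
the required schedule.
\end{proof}

If a tape consists of $n_f$ files of equal size, rescaling gives $m=n_f$.
Part~(a) then solves \LTSP\ with a number of operations polynomial in $n_f$,
whatever the multiplicities and the penalty. Part~(b) extends the approximability
result of~\cite{CCV} to \LRSP.

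\section{Conclusion}

Exact scheduling on a linear tape does not need disjoint files or a common
reading direction. When no request straddles the start, arbitrary ranges can be
handled within the time bound previously known for disjoint files, and for
disjoint files the exponent of $\nreq$ can be brought below $3$. The latter gain
is asymptotic only, as the known subcubic products have very large constants. By
contrast, \RDP\ uses only prefix sums, matrix searching and a shortest path. We
have not evaluated it experimentally.

\paragraph{Remaining gaps.}
We do not know whether the factor $1+\chi$ can be removed. Nor do we know whether
Theorem~\ref{thm:fast} extends to nested ranges, where the best reach may depend
on $a$, $c$ and $b$ together.

\paragraph{Uninterrupted reads in both directions.}
When both directions occur, our model lets the head make a detour between the
source and the target of a request. Corollary~\ref{cor:tape} rules this out only
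for forward requests. The problem in which overlapping ranges of both directions
must each be read in one pass is not covered by our results.

\end{document}
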